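# Sharp $L^q$ estimates for reaction-diffusion systems with $L^p$-contractive Lipschitz kinetics

Claude

*Autonomous unpublished manuscript*

**Abstract.** Suppose that a Lipschitz vector field is contractive in a diagonally weighted $L^p$ norm, and that constant diagonal diffusion is added. We show that solutions approach each other at the same exponential rate in every $L^q$ norm, including the sup norm, up to a polynomial factor in time. This factor does not depend on the domain, and it depends on the diffusion matrix only through the number of its distinct entries. We find its smallest possible degree over this class of systems, for all $p$ and $q$. For pointwise estimates under $L^1$ contraction we find the best factor itself, a Laguerre polynomial.

## 1 Introduction

We consider systems of $n$ reacting and diffusing species,
$$u_t=F(u)+D\Delta u,$$
on a bounded domain $\Omega$ with no-flux boundary conditions, where $D$ is a constant positive diagonal matrix. We also consider networks of ODEs, in which a graph Laplacian takes the place of $-\Delta$.

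Let $c$ be the logarithmic Lipschitz constant of $F$ for a diagonally weighted $L^p$ norm. Aminzare and Sontag [1] proved that the distance between two solutions, measured with the same $p$, is at most $e^{ct}$ times its initial value. The estimate suits cell biology because it involves neither $D$ nor $\Omega$, which are seldom known well.

The exponent $p$, however, is dictated by the kinetics. The enzyme model that motivated [1] is contractive for $p=1$ and for no other $p$. An $L^1$ estimate does not prevent a perturbation from piling up in a small region, and a downstream reaction responds to the local concentration. It is also observed in [1] that the estimate can fail if different exponents are used in the hypothesis and in the conclusion.

We ask how much of the theorem survives when distance is measured in another norm $L^q$, if the constants must still be free of $\Omega$ and of the values of the diffusion coefficients. The obvious approaches do not answer this. The logarithmic Lipschitz constant for the exponent $q$ may be positive. Parabolic smoothing recovers the rate $c$, but with a constant that depends on $\Omega$ and $D$. On a graph with $N$ nodes, equivalence of norms costs a factor $(nN)^{|1/p-1/q|}$.

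Let $K$ be the Lipschitz constant of $F$, and let $r$ be the number of distinct diffusion coefficients. We prove that the $L^q$ distance is multiplied by at most
$$C(1+Kt)^{\theta}e^{ct},\qquad
\theta=\nu_p\,(r-1)\left|\frac1p-\frac1q\right|,\qquad
\nu_p=\begin{cases}1,&p\ne2,\\ 2,&p=2,\end{cases}\tag{1}$$
where $C$ depends only on $n$ and $p$. No smaller $\theta$ is valid for the whole class of systems, even on an interval. Thus Euclidean contraction allows twice the exponent that nearby values of $p$ would suggest.

For $p=1$ and pointwise distances, the best factor is exactly $\Pi_r(bt)e^{ct}$. Here $b$ bounds the off-diagonal column sums of the weighted Jacobian, and
$$\Pi_r(\tau)=\sum_{j=1}^r\binom rj\frac{\tau^{j-1}}{(j-1)!}=L^{(1)}_{r-1}(-\tau)\tag{2}$$
is a Laguerre polynomial. For instance, $\Pi_2(\tau)=2+\tau$ and $\Pi_3(\tau)=3+3\tau+\tau^2/2$. The sup norm estimates hold on all finite directed graphs as well. They show that $L^p$-contractive Lipschitz units, coupled through one fixed graph, form a network that is input-to-state stable in the sup norm, with bounds independent of its size, topology and edge weights.

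The theorem of [1] has been extended to other weights, to synchronization, and to Hilbert and Banach space settings [2, 3, 4, 5]. To our knowledge, that literature contains no change of exponent that keeps the rate and is uniform in the domain or graph. Classical methods for changing the exponent, such as Moser–Alikakos iteration [6] and the $p$-independence of spectra [7, 8], rely on Sobolev inequalities, heat kernel bounds or volume growth. We use none of these. For networks, size-independent sup norm bounds are known as scalability. The criterion of Xie, Russo and Middleton [9] allows delays and nonlinear coupling, but it requires contraction in a max-separable norm. For unequal diffusion coefficients it fails once the edge weights are large. Our proof takes from the theory of systems with control of mass [10] the idea of applying an inverse heat operator to a sum of the equations. We apply products of these operators to the sums over all subsets of the $r$ groups of species, and the resulting inequalities telescope.

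## 2 Logarithmic norms and exchange between species

We write $|\cdot|_p$ for the $p$-norm on $\mathbb R^n$ and for the induced matrix norm, and $p'$ for the conjugate exponent.

**Definition 1.** For a real $n\times n$ matrix $A=[a_{ij}]$, let
$$\mu_p(A)=\lim_{h\to0^+}\frac{|I+hA|_p-1}{h},\qquad \beta(A)=\max_j\sum_{i\ne j}|a_{ij}|.$$

Both functions are convex in $A$. Moreover $|\mu_p(A)|\le|A|_p$, $\mu_p(A)=\mu_{p'}(A^T)$ and $\beta(A)\le|A|_1$.

**Definition 2.** Put $s^{\langle p-1\rangle}=|s|^{p-1}\operatorname{sgn}s$, applied entrywise to vectors. For $x\in\mathbb R^n$, let
$$g_i(A,x)=\begin{cases}p\,x_i^{\langle p-1\rangle}(Ax)_i,&1<p<\infty,\\[2pt] a_{ii}|x_i|+\sum_{j\ne i}|a_{ij}||x_j|,&p=1.\end{cases}$$

These functions are continuous. Uniformly for bounded $A$ and $x$, they satisfy
$$|x_i+h(Ax)_i|^p\le|x_i|^p+h\,g_i(A,x)+o(h),\qquad h\to0^+.\tag{3}$$
By [1, Theorem 1 and Table 1], $\mu_p(A)\le0$ if and only if $\sum_ig_i(A,x)\le0$ for all $x$.

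The next lemma bounds the gain of any set of species by the size of the remaining ones.

**Lemma 1.** *Let $1\le p<\infty$ and $\mu_p(A)\le0$. Consider the inequalities*
$$\sum_{i\in\mathcal I}g_i(A,x)\le\kappa\sum_{j\notin\mathcal I}|x_j|^p\qquad\text{for all }x\in\mathbb R^n,\ \mathcal I\subseteq\{1,\dots,n\}.\tag{4}$$

1. *If $p=1$, they hold with $\kappa=\beta(A)$.*
2. *If $p\ne2$, they hold with $\kappa=C_p|A|_p$, where $C_p$ depends only on $p$.*
3. *If $p=2$ and $\varepsilon>0$, they hold for the matrix $A-\varepsilon I$ with $\kappa=|A|_2^2/(2\varepsilon)$.*

*Proof.* Let $p=1$. The coefficient of $|x_j|$ on the left of (4) is at most $\mu_1(A)\le 0$ if $j\in\mathcal I$, and at most $\beta(A)$ otherwise. This gives part 1, and part 2 with $C_1=1$.

Let $p>1$. Write $x=y+z$, with $y$ supported in $\mathcal I$ and $z$ in its complement. For every real $s$,
$$0\ge (y+sz)^{\langle p-1\rangle}\cdot A(y+sz)=\alpha_0+s\,\alpha_1+s^{\langle p-1\rangle}\alpha_2+|s|^p\alpha_3,\tag{5}$$
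where
$$\alpha_0=y^{\langle p-1\rangle}\cdot Ay,\quad \alpha_1=y^{\langle p-1\rangle}\cdot Az,\quad \alpha_2=z^{\langle p-1\rangle}\cdot Ay,\quad \alpha_3=z^{\langle p-1\rangle}\cdot Az.$$
The left side of (4) equals $p(\alpha_0+\alpha_1)$.

If $p\neq2$, put $\gamma=2^{p-1}$ and $\sigma=(1+\gamma)/(2-\gamma)$. Average (5) over $s=2\sigma$ and $s=-\sigma$, with weights $1/(1+\gamma)$ and $\gamma/(1+\gamma)$. The mean of $s$ is $1$, and the mean of $s^{\langle p-1\rangle}$ is $0$. Hence, using Hölder's inequality,
$$\alpha_0+\alpha_1\le|2\sigma|^p|\alpha_3|\le|2\sigma|^p|A|_p|z|_p^p.$$
This is part 2, with $C_p=p|2\sigma|^p$.

If $p=2$, use $\alpha_0\le0$. The left side of (4) for $A-\varepsilon I$ is then at most
$$2|A|_2|y|_2|z|_2-2\varepsilon|y|_2^2\le\frac{|A|_2^2}{2\varepsilon}|z|_2^2.\qquad\blacksquare$$

**Remark 1.** A rotation of the plane shows that part 2 is false for $p=2$. The same dichotomy appears in the theorem of Martín, Merí and Popov [11] that real $L^p$ spaces have positive numerical index when $p\ne2$.

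## 3 Commuting heat operators

Let $\Omega\subset\mathbb R^m$ be a bounded smooth domain, and let $P_t$ be its Neumann heat semigroup on $C(\bar\Omega)$. In this section we use only that $P_t$ is a strongly continuous positive semigroup with $P_t1=1$.

Fix $0<\lambda_1<\dots<\lambda_r$. For continuous functions $f(\omega)$ and $g(\omega,t)$, define
$$(E_kf)(t)=P_{\lambda_kt}f,\qquad (R_kg)(t)=\int_0^tP_{\lambda_k(t-s)}\,g(s)\,ds.$$
For $k\ne l$, the semigroup law and Fubini's theorem give
$$(R_kE_lf)(t)=\frac1{\lambda_l-\lambda_k}\int_{\lambda_kt}^{\lambda_lt}P_\sigma f\,d\sigma,\qquad (R_kR_lg)(t)=\int_0^t\big(R_kE_l\,g(s)\big)(t-s)\,ds.\tag{6}$$
Both expressions are symmetric in $k$ and $l$. For nonempty $S\subseteq\{1,\dots,r\}$ we may therefore set
$$R_S=\prod_{k\in S}R_k,\qquad E_S=R_{S\setminus\{k\}}E_k\quad(\text{any }k\in S),$$
with $R_\emptyset$ the identity. These operators are positive, and $E_S1=t^{|S|-1}/(|S|-1)!$.

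**Proposition 1.** *Let $\kappa\ge0$. Let $\rho_k\ge0$ and $G_k$, $1\le k\le r$, be continuous on $\bar\Omega\times[0,T)$. Suppose that, for all $k$ and $S$,*
$$\rho_k\le E_k\rho_k(0)+R_kG_k,\tag{7}$$
$$\sum_{k\in S}G_k\le\kappa\sum_{k\notin S}\rho_k.\tag{8}$$
*Then $\rho=\sum_k\rho_k$ satisfies*
$$\rho\le\sum_{S\ne\emptyset}\kappa^{|S|-1}E_S\,\rho(0)\le\Pi_r(\kappa t)\sup_\Omega\rho(0).$$

*Proof.* Apply $R_{S\setminus\{k\}}$ to (7) and sum over $k\in S$. Every $G_k$ is now acted on by the same positive operator $R_S$, so (8) yields
$$\sum_{k\in S}R_{S\setminus\{k\}}\rho_k\le E_S\,\rho(0)+\kappa\sum_{k\notin S}R_S\rho_k.\tag{9}$$
Put
$$Z_j=\sum_{|S|=j}\ \sum_{k\notin S}R_S\rho_k,$$
so that $Z_0=\rho$ and $Z_r=0$. Summing (9) over all $S$ with $j$ elements gives
$$Z_{j-1}\le\sum_{|S|=j}E_S\,\rho(0)+\kappa Z_j,\qquad 1\le j\le r.$$
Multiply by $\kappa^{j-1}$ and add over $j$ to obtain the first inequality. The second follows from the formula for $E_S1$ and from (2). $\blacksquare$

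If the constant may depend on the spacing of the $\lambda_k$, then degree two is enough. Let
$$\Lambda=\sum_{k\ne l}\frac{\lambda_r-\lambda_1}{|\lambda_k-\lambda_l|},$$
the sum being over ordered pairs.

**Proposition 2.** *Under the hypotheses of Proposition 1, with $r\ge2$,*
$$\rho\le\big(r+r(r-1)\kappa t+\Lambda\kappa^2t^2\big)\sup_\Omega\rho(0).$$

*Proof.* By scaling, it suffices to treat $\rho(0)\le1$. Let
$$\tau_k=\frac{\lambda_r-\lambda_k}{\lambda_r-\lambda_1},\qquad B_k=\tau_kR_r+(1-\tau_k)R_1.$$
By (6), $B_kE_k=R_1E_r$ and $B_kR_k=R_1R_r$ for every $k$. Apply $B_k$ to (7), sum over $k$, and use $\sum_kG_k\le0$. With $\rho^*=\sum_k\tau_k\rho_k$, we get
$$R_r\rho^*+R_1(\rho-\rho^*)\le t.$$
Each term is nonnegative, so each is at most $t$. Applying $R_1$ to the first and $R_r$ to the second gives $R_1R_r\rho\le t^2$. By (6) and positivity,
$$R_kR_l\,\rho\le\frac{\lambda_r-\lambda_1}{|\lambda_k-\lambda_l|}\,t^2\qquad(k\ne l).$$
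Now use (7) and (8) twice, with singletons $S$:
$$\rho_k\le1+\kappa\sum_{l\ne k}R_k\rho_l\le1+\kappa\sum_{l\ne k}R_k(1+\kappa R_l\rho).$$
Summing over $k$ completes the proof. $\blacksquare$

## 4 Main Result

We turn to the system
$$u_t=F(u)+D\Delta u\ \text{ in }\Omega,\qquad \frac{\partial u}{\partial\mathbf n}=0\ \text{ on }\partial\Omega.\tag{10}$$

**Assumption 1.**

- $V\subseteq\mathbb R^n$ is convex with nonempty interior, and $F:V\to\mathbb R^n$ is $C^1$ with bounded Jacobian $J_F$.
- $D=\operatorname{diag}(d_1,\dots,d_n)$, where the $d_i>0$ take exactly $r$ distinct values $\lambda_1<\dots<\lambda_r$.
- $\Omega\subset\mathbb R^m$ is a bounded smooth domain.

**Definition 3.** A solution of (10) is a continuous map $u:\bar\Omega\times[0,T)\to V$ such that, for each $i$,
$$u_i(t)=P_{d_it}u_i(0)+\int_0^tP_{d_i(t-s)}F_i(u(s))\,ds.$$

This includes classical solutions. Fix $1\le p\le\infty$ and a positive diagonal matrix $Q$, and set
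$$c=\sup_V\mu_p(QJ_FQ^{-1}),\qquad K=\sup_V|QJ_FQ^{-1}|_p,\qquad b=\sup_V\beta(QJ_FQ^{-1}).$$
Then $|c|\le K$, and $c$ is the logarithmic Lipschitz constant $M_{p,Q}[F]$, by [1, Proposition 3]. We write $\|v\|_{q,Q}$ for the $L^q(\Omega)$ norm of $|Qv|_q$, and omit $Q$ when it is the identity.

**Theorem 1.** *Suppose that Assumption 1 holds, let $1\le q\le\infty$, and let $\theta$ be as in (1). Any two solutions of (10) satisfy*
$$\|u(t)-v(t)\|_{q,Q}\le C(1+Kt)^\theta e^{ct}\,\|u(0)-v(0)\|_{q,Q},\qquad 0\le t<T,$$
*where $C$ depends only on $n$ and $p$.*

**Theorem 2.** *Suppose that Assumption 1 holds and $p=1$. Any two solutions of (10) satisfy*
$$\sup_\Omega|Q(u(t)-v(t))|_1\le\Pi_r(bt)\,e^{ct}\,\sup_\Omega|Q(u(0)-v(0))|_1,\qquad 0\le t<T.$$

Both proofs pass through a linear equation. Since $Q$ commutes with $D$, the function $w=e^{-ct}Q(u-v)$ solves
$$w_t=A(\omega,t)\,w+D\Delta w\tag{11}$$
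in the integral sense, with
$$A=\int_0^1QJ_F\big(v+s(u-v)\big)Q^{-1}\,ds-cI.$$
This matrix function is continuous. By convexity,
$$\mu_p(A)\le0,\qquad|A|_p\le2K,\qquad\beta(A)\le b.\tag{12}$$
The following two lemmas concern any continuous solution $w$ of (11) with continuous $A$, and any $1\le p<\infty$.

**Lemma 2.** *For each $i$,*
$$|w_i(t)|^p\le P_{d_it}|w_i(0)|^p+\int_0^tP_{d_i(t-s)}\,g_i(A(s),w(s))\,ds.$$

*Proof.* The functions $(Aw)_i(s)$, $0\le s\le t$, form a compact subset of $C(\bar\Omega)$. The integral equation and strong continuity therefore give
$$w_i(s+h)=P_{d_ih}\big[w_i(s)+h(Aw)_i(s)\big]+o(h),$$
uniformly in $\omega$ and in $s\in[0,t-h]$. By Jensen's inequality and (3),
$$|w_i(s+h)|^p\le P_{d_ih}\big[|w_i(s)|^p+h\,g_i(A(s),w(s))\big]+o(h).$$
Iterate this $j$ times with $h=t/j$. As $j\to\infty$, the total error tends to zero and the Riemann sums converge to the stated integral. $\blacksquare$

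**Lemma 3.** *If every $A(\omega,t)$ satisfies (4) with the same $\kappa\ge0$, then*
$$\sup_\Omega|w(t)|_p^p\le\Pi_r(\kappa t)\sup_\Omega|w(0)|_p^p.$$

*Proof.* Group the species by diffusion coefficient:
$$\rho_k=\sum_{i:\,d_i=\lambda_k}|w_i|^p,\qquad G_k=\sum_{i:\,d_i=\lambda_k}g_i(A,w).$$
Lemma 2 gives (7), and (4) gives (8). Apply Proposition 1. $\blacksquare$

**Proof of Theorem 2.** By (12) and Lemma 1, we may take $p=1$ and $\kappa=b$ in Lemma 3. $\blacksquare$

**Proof of Theorem 1.** Fix $t>0$, and let $U:w(0)\mapsto w(t)$ be the solution operator of (11). Iterating the integral equation expresses $U$ as a series that converges in operator norm on each $L^q(\Omega)^n$. We bound its norm using only the first two inequalities in (12).

*Case 1: $p<\infty$ and $q\ge p$.* Sum the inequality of Lemma 2 over $i$ and integrate over $\Omega$. Since $P_t$ preserves integrals and continuous functions are dense, $\|U\|_{p\to p}\le1$. This is the estimate of [1].

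If $p\ne2$, use Lemma 3 with $\kappa=2C_pK$. If $p=2$, use it for $e^{-\varepsilon s}w(s)$ with $\varepsilon=1/(2t)$; by Lemma 1 we may take $\kappa=4K^2t$. Since $|x|_\infty^p\le|x|_p^p\le n|x|_\infty^p$, we obtain $\|U\|_{\infty\to\infty}\le\mathcal N^{1/p}$, where
$$\mathcal N=\begin{cases}n\,\Pi_r(2C_pKt),&p\ne2,\\ e\,n\,\Pi_r(4K^2t^2),&p=2.\end{cases}\tag{13}$$
The bound passes from continuous to bounded measurable data, because the latter are $L^p$ limits of continuous data with no larger sup norm.

The Riesz–Thorin theorem on $\Omega\times\{1,\dots,n\}$ now gives
$$\|U\|_{q\to q}\le2\,\mathcal N^{1/p-1/q},$$
where the factor $2$ allows for complexification. As $r\le n$, we have $\mathcal N\le C(n,p)(1+Kt)^{\nu_p(r-1)}$, and the claim follows.

*Case 2: $p>1$ and $q\le p$.* The operators $P_t$ are symmetric. Transposing the series term by term shows that the adjoint of $U$ is the solution operator of (11) with coefficient $A(\omega,t-s)^T$ at time $s$. This coefficient satisfies the first two inequalities in (12) with $p'$ in place of $p$. Case 1 applies to $(p',q')$, and this pair has the same $\theta$ as $(p,q)$. Duality finishes the proof. $\blacksquare$

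**Theorem 3.** *In Theorem 1, the number $r-1$ in $\theta$ may be replaced by $\min\{r-1,2\}$, provided that $C$ is allowed to depend also on $\Lambda$.*

*Proof.* For $r\ge4$, use Proposition 2 in place of Proposition 1 in Lemma 3. This replaces $\Pi_r$ in (13) by a quadratic polynomial. $\blacksquare$

**Remark 2.** Only (11) and (12) were used. The three theorems therefore hold for $F(u,\omega,t)$ whenever $F$ and $\partial F/\partial u$ are continuous and the suprema defining $c$, $K$ and $b$, taken over all arguments, are finite.

## 5 Example

The enzyme-substrate model of [1, 12] is
$$\begin{aligned}x_t&=z-\delta x+k_1y-k_2(S_Y-y)x+d_1\Delta x,\\ y_t&=-k_1y+k_2(S_Y-y)x+d_2\Delta y.\end{aligned}$$
Here $x$ is the free enzyme and $y$ is the complex. We let the production rate $z(\omega,t)$ be any continuous function with values in $[0,\bar z]$. It is shown in [1] that, on $[0,\infty)\times[0,S_Y]$, the kinetics is not contractive in any diagonally weighted $L^p$ norm with $p>1$.

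Let $X\ge(\bar z+k_1S_Y)/\delta$. The vector field does not point outward on any side of $V=[0,X]\times[0,S_Y]$, so this rectangle is invariant [13]. Take $p=1$ and $Q=\operatorname{diag}(1,\sigma)$, with $1<\sigma<1+\delta/(k_2S_Y)$. Then
$$QJ_FQ^{-1}=\begin{pmatrix}-\delta-k_2(S_Y-y)&(k_1+k_2x)/\sigma\\ \sigma k_2(S_Y-y)&-(k_1+k_2x)\end{pmatrix}.$$
Reading off the columns,
$$c=\max\Big\{-\delta+(\sigma-1)k_2S_Y,\ -k_1\Big(1-\frac1\sigma\Big)\Big\}<0,\qquad b=\max\Big\{\sigma k_2S_Y,\ \frac{k_1+k_2X}{\sigma}\Big\}.$$
By Theorem 2 and Remark 2, any two solutions that start in $V$ satisfy
$$\big(|x-\tilde x|+\sigma|y-\tilde y|\big)(\omega,t)\le(2+bt)\,e^{ct}\sup_\Omega\big(|x-\tilde x|+\sigma|y-\tilde y|\big)(\cdot,0)$$
at every point $\omega$. Local concentrations thus forget their initial values at the $L^1$ rate, with one bound for all $d_1$, $d_2$ and $\Omega$.

## 6 Diffusive interconnection of ODEs

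For $u=(u_1,\dots,u_N)\in V^N$, let $\tilde F(u)=(F(u_1),\dots,F(u_N))$, and consider
$$\dot u=\tilde F(u)-(L\otimes D)u+z(t).\tag{14}$$

**Assumption 2.**

- $F$, $V$ and $D$ are as in Assumption 1, and the input $z$ is continuous.
- $L\in\mathbb R^{N\times N}$ has nonpositive off-diagonal entries, and $L\mathbf 1=0$. It need not be symmetric.

Norms are defined as before, with $\Omega$ replaced by $\{1,\dots,N\}$ and counting measure.

**Theorem 4.** *Under Assumption 2, two solutions of (14) with the same input satisfy the estimate of Theorem 2 when $p=1$, and those of Theorems 1 and 3 for $q=\infty$. If also $\mathbf 1^TL=0$, they satisfy those of Theorems 1 and 3 for all $q$. The constants do not depend on $N$ or $L$.*

*Proof.* The semigroup $P_t=e^{-tL}$ is positive and fixes $\mathbf 1$. Hence Section 3 and Lemmas 2 and 3 apply unchanged, and they give the sup norm estimates for $p<\infty$. For $p=q=\infty$, use $\mu_\infty(-L\otimes D)=0$ and the subadditivity of $\mu_\infty$.

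If $\mathbf 1^TL=0$, then $P_t$ preserves sums, which is all that Case 1 requires in addition. The matrix $L^T$ satisfies the same hypotheses, so Case 2 applies with $L^T$ in the adjoint equation. $\blacksquare$

**Corollary 1.** *Suppose that Assumption 2 holds and $c<0$. Let $u,v$ solve (14) with inputs $z,\tilde z$, and put $\theta=\nu_p(r-1)/p$. Then*
$$\|u(t)-v(t)\|_{\infty,Q}\le C(1+Kt)^\theta e^{ct}\|u(0)-v(0)\|_{\infty,Q}+\frac{C}{|c|}\Big(\frac K{|c|}\Big)^{\theta}\sup_{s\le t}\|z(s)-\tilde z(s)\|_{\infty,Q},$$
*where $C$ depends only on $n$ and $p$.*

*Proof.* The function $e^{-ct}Q(u-v)$ solves the network version of (11), forced by $e^{-ct}Q(z-\tilde z)$. The bounds on the solution operator hold from any initial time. Apply variation of constants, and use $1+Ks\le(K/|c|)(1+|c|s)$ in the integral. $\blacksquare$

## 7 Optimality

**Theorem 5.** *Let $r\ge2$, $n=r+1$, $\Omega=(0,\pi)$ and $Q=I$.*

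1. *For all $p,q\in[1,\infty]$ there are $C',t_0>0$ with the following property. For each $t\ge t_0$, some system satisfying Assumption 1, with $c<0$ and $K\le3$, has solutions with*
$$\|u(t)-v(t)\|_q>C't^\theta\,\|u(0)-v(0)\|_q>0.$$
2. *Let $p=1$, $t>0$ and $0<\Gamma<\Pi_r(t)$. Some system satisfying Assumption 1, with $c<0$ and $b\le1$, has solutions with*
$$\sup_\Omega|u(t)-v(t)|_1>\Gamma\sup_\Omega|u(0)-v(0)|_1>0.$$

The systems depend on $t$. The theorem says that the exponent in Theorem 1 and the polynomial in Theorem 2 are best possible among bounds for the whole class. We do not claim that the exponent in Theorem 3 is optimal.

In the construction, each species gathers material from one region and hands it to a much slower species in a much smaller region. We first describe the limit of infinitely separated scales.

Let $\mathbb T=(\mathbb R/2\pi\mathbb Z)^{r-1}$, with normalized measure and coordinates $\xi_j\in(-\pi,\pi]$. Let $\mathcal E_k$ denote averaging over $\xi_k,\dots,\xi_{r-1}$, so that $\mathcal E_r$ is the identity. Put $\mathcal E=\operatorname{diag}(\mathcal E_1,\dots,\mathcal E_r)$.

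For $0<\varepsilon<1$ and $1\le k\le r$, let $\chi_k$ be the indicator of $\{|\xi_j|<\pi\varepsilon\text{ for all }j<k\}$. This set has measure $\varepsilon^{k-1}$. Put $\chi_k=0$ for $k>r$, and call $\ell=\chi_1+\dots+\chi_r$ the *level*. Each $\mathcal E_k$ maps functions of $\ell$ to functions of $\ell$. With $\varepsilon_k=\varepsilon$ for $k<r$ and $\varepsilon_k=0$ for $k\ge r$,
$$\mathcal E_k\chi_k=\chi_k,\qquad\mathcal E_k\chi_{k+1}=\varepsilon_k\chi_k,\qquad\mathcal E_k\chi_{k+2}=\varepsilon_k\varepsilon_{k+1}\chi_k.\tag{15}$$

Given $r\times r$ matrices $A_1,\dots,A_r$, consider the equation
$$\dot W=\mathcal E(A_\ell W),\qquad W(0)=\mathcal EW^0,\tag{16}$$
for $W(t):\mathbb T\to\mathbb R^r$. Let $[W]$ denote either the $L^q$ norm of $|W|_q$ or the $L^\infty$ norm of $|W|_1$. We use the same symbol on $(0,\pi)$, again with normalized measure.

**Lemma 4.** *Suppose that $\mu_p(A_j)\le0$ and $|A_j|_p\le2$ for all $j$. Let $W^0\ne0$ be a function of $\ell$, let $t>0$, and let $0<\Gamma<[W(t)]/[W^0]$. Then some system on $(0,\pi)$ satisfying Assumption 1, with $n=r+1$, $Q=I$, $c<0$ and $K\le3$, has smooth solutions with*
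$$[u(t)-v(t)]>\Gamma\,[u(0)-v(0)]>0.$$
*If $\beta(A_j)\le1$ for all $j$, we may also require $b\le1$.*

This lemma is proved in the Appendix.

**Proof of Theorem 5.** In each construction below, the solution of (16) has the form $W_k=y_k(t)\chi_k$.

*Part 2.* Let $A_j$ convert every species of smaller index into species $j$ at unit rate:
$$(A_jx)_k=\begin{cases}-x_k,&k<j,\\ x_1+\dots+x_{j-1},&k=j,\\ 0,&k>j.\end{cases}$$
Then $\mu_1(A_j)=0$, $|A_j|_1\le2$ and $\beta(A_j)\le1$. Take $W^0_k=\chi_k-\chi_{k+1}$, so that $|W^0|_1\equiv1$. By (15),
$$\dot y_k=(1-\varepsilon_k)\sum_{i<k}y_i-\varepsilon_ky_k,\qquad y_k(0)=1-\varepsilon_k.$$
At $\varepsilon=0$, the $j$th derivative of $\sum_ky_k$ at time zero counts the chains $k_0<\dots<k_j$, so it equals $\binom r{j+1}$. Hence $\sum_ky_k(t)\to\Pi_r(t)$ as $\varepsilon\to0$. On the set $\{\ell=r\}$, which has positive measure, $|W(t)|_1\ge\sum_ky_k(t)$. Apply Lemma 4 with $\varepsilon$ small.

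*Part 1, for $p<\infty$ and $q\ge p$.* Let $A_1=0$. For $j\ge2$, let $A_j$ vanish outside the $2\times2$ block with indices $j-1,j$, where it equals
$$\begin{pmatrix}-1&0\\ \varepsilon^{1-1/p}&-\varepsilon\end{pmatrix}\quad(p\ne2),\qquad\qquad\begin{pmatrix}0&-1\\1&0\end{pmatrix}\quad(p=2).$$
In both cases $|A_j|_p\le2$. Also $\mu_p(A_j)\le0$. For $p=2$ this is skew symmetry, and for $p\ne2$ it follows from
$$\varepsilon^{1-1/p}|x_j|^{p-1}|x_{j-1}|\le\varepsilon|x_j|^p+|x_{j-1}|^p.$$

Take $W^0\equiv(1,0,\dots,0)$, and write $y_k(t)=\varepsilon^{-(k-1)/p}\,Y_k(\varepsilon^{1/\nu_p}t)$. Then $Y(0)=(1,0,\dots,0)$, and (15) gives
$$\begin{aligned}
Y_k'&=\mathbf 1_{k>1}(1-\varepsilon_k)(Y_{k-1}-Y_k)-\mathbf 1_{k<r}(1-\varepsilon_{k+1})Y_k&&(p\ne2),\\
Y_k'&=\mathbf 1_{k>1}(1-\varepsilon_k)Y_{k-1}-\mathbf 1_{k<r}(1-\varepsilon_{k+1})Y_{k+1}&&(p=2).
\end{aligned}$$
At $\varepsilon=0$, each system is tridiagonal with ones below the diagonal, so $Y_r(s)=s^{r-1}/(r-1)!+O(s^r)$. By continuity, there are $s_0,\eta>0$ such that $Y_r(s_0)\ge\eta$ for all small $\varepsilon$. For large $t$, choose $\varepsilon=(s_0/t)^{\nu_p}$. Keeping only the last component,
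$$\frac{[W(t)]}{[W^0]}\ge\eta\,\varepsilon^{-(r-1)/p}\,\varepsilon^{(r-1)/q}=\eta\,(t/s_0)^\theta.$$
Apply Lemma 4.

*Part 1, for $p>1$ and $q\le p$.* The solution operator of (16) is $\exp(t\mathcal EA_\ell)\mathcal E$. It acts on the finite-dimensional space of $\mathbb R^r$-valued functions of $\ell$. Since $\mathcal E$ is symmetric, its adjoint is $\exp(t\mathcal EA_\ell^T)\mathcal E$. Take the transposes of the matrices just constructed for $(p',q')$. They satisfy the hypotheses of Lemma 4 for $p$. By duality, some $W^0$ gives the same lower bound in $L^q$. $\blacksquare$

## 8 Appendix

### 8.1 Proof of Lemma 4

We use separated periodic scales, as in reiterated homogenization [14].

**Step 1: smoothing.** Choose a smooth map $\mathcal A$ from $\mathbb R$ into the convex hull of the $A_j$, with bounded derivative and with $\mathcal A(j)=A_j$. Convolve $\ell$ and $W^0$ with a smooth even probability kernel on $\mathbb T$. This gives smooth functions $Z^0$ and $\tilde W^0$ that are invariant under $\xi\mapsto-\xi$, and $[\tilde W^0]\le[W^0]$. Put
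$$\tilde W(s)=\exp\big(s\,\mathcal E\mathcal A(Z^0)\big)\,\mathcal E\tilde W^0.$$
As the kernel concentrates, $\mathcal A(Z^0)\to A_\ell$ and $\tilde W^0\to W^0$ boundedly and almost everywhere. Hence $\tilde W(t)\to W(t)$ in $L^2$. The norm $[\,\cdot\,]$ is lower semicontinuous under this convergence, so we can fix a kernel for which
$$[\tilde W(t)]>\Gamma\,[\tilde W^0]>0.\tag{17}$$

**Step 2: finite diffusion coefficients.** For an integer $M\ge2$, let $d_k=M^{1-2k}$ for $1\le k\le r$. Define
$$T_k^M(s)=\exp\Big(s\,d_k\Big(\sum_{j=1}^{r-1}M^j\partial_{\xi_j}\Big)^2\Big).$$
This is a Gaussian average of translations, and so a contraction on $C(\mathbb T)$. It multiplies $e^{i\alpha\cdot\xi}$ by
$$\exp\Big(-sM^{1-2k}\Big(\sum_j\alpha_jM^j\Big)^2\Big).$$
Let $s>0$ and $M\to\infty$. The multiplier tends to $1$ if $\alpha_j=0$ for all $j\ge k$, and to $0$ otherwise. By density of trigonometric polynomials, $T_k^M(s)\to\mathcal E_k$ strongly on $C(\mathbb T)$.

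Put $T^M=\operatorname{diag}(T_1^M,\dots,T_r^M)$ and $Z^M(s)=T_r^M(s)Z^0$. Let $W^M$ solve
$$W^M(s)=T^M(s)\tilde W^0+\int_0^sT^M(s-\sigma)\,\mathcal A(Z^M(\sigma))\,W^M(\sigma)\,d\sigma.$$
The function $\tilde W$ solves the same equation with $\mathcal E$ and $Z^0$ in place of $T^M$ and $Z^M$. Hence the error $e_M(s)=\|W^M(s)-\tilde W(s)\|_\infty$ satisfies
$$e_M(s)\le\eta_M(s)+C\int_0^se_M(\sigma)\,d\sigma,$$
where $C$ does not depend on $M$ and
$$\eta_M(s)=\|(T^M(s)-\mathcal E)\tilde W^0\|_\infty+\int_0^s\big\|\big(T^M(s-\sigma)\mathcal A(Z^M(\sigma))-\mathcal E\mathcal A(Z^0)\big)\tilde W(\sigma)\big\|_\infty\,d\sigma.$$
The $\eta_M$ are uniformly bounded on $[0,t]$, and they tend to zero at each $s>0$. By Gronwall's inequality and dominated convergence, $e_M(t)\to0$.

Restrict $W^M$ and $Z^M$ to the curve $\xi=(M\omega,M^2\omega,\dots,M^{r-1}\omega)$. We obtain smooth, even, $2\pi$-periodic functions $w$ and $\zeta$ of $\omega$. They satisfy the Neumann conditions at $0$ and $\pi$, and
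$$w_t=\mathcal A(\zeta)w+\operatorname{diag}(d_1,\dots,d_r)\,w_{\omega\omega},\qquad\zeta_t=d_r\zeta_{\omega\omega}.\tag{18}$$
The mean of a continuous function along the curve tends to its mean over $\mathbb T$, as one checks on the characters $e^{i\alpha\cdot\xi}$. In particular, the curve meets any given nonempty open set for large $M$, so maxima converge as well. Together with (17) and $e_M(t)\to0$, this lets us fix $M$ such that
$$[w(t)]>\Gamma\,[w(0)]>0.\tag{19}$$

**Step 3: contractive autonomous kinetics.** Regard $\zeta$ as species $r+1$, with $d_{r+1}=d_r$. Let
$$F(w,\zeta)=(\mathcal A(\zeta)w,\,0)-\gamma\,(w,\zeta).$$
For $\gamma=0$ the resulting PDE is (18). By continuous dependence, (19) still holds for the solution $(w,\zeta)$ with the same initial data and some $\gamma\in(0,\tfrac12)$.

Let $V=\{|w|_p\le a\}\times\mathbb R$. On $V$, the Jacobian of $F$ equals $\operatorname{diag}(\mathcal A(\zeta),0)-\gamma I$, apart from a term of size $O(a)$ in its last column. Therefore
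$$c\le-\gamma+O(a),\qquad K\le2+\gamma+O(a),\qquad b\le\max\big\{\max_j\beta(A_j),\,O(a)\big\}.$$
Fix $a$ small enough to meet the required bounds.

The equation for $w$ is linear, and the equation for $\zeta$ does not involve $w$. Thus $u=(hw,\zeta)$ and $v=(0,\zeta)$ solve the PDE for every $h>0$. For small $h$ they remain in $V$ up to time $t+1$. Their difference is $(hw,0)$, so (19) gives the conclusion. $\blacksquare$
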